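# Only information about the best arm allows Infomax strategies to be optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Infomax strategy selects, at each step, the action that is most informative about a chosen target. For multi-armed bandits, Reddy, Celani and Vergassola found that the highest mean reward is an excellent target, and they asked when Infomax is optimal in general. Here we examine all targets at once, with no restriction on their regularity, dimension or noise. For Bernoulli arms, we prove that either the target depends on the bandit only through the identity and the mean of the best arm, or the Bayesian regret after $T$ plays is at least of order $\sqrt T$. Targets of the second kind also cannot attain the Lai–Robbins bound. The result is sharp. A target that determines the highest mean has polylogarithmic Bayesian regret exactly when it is of the first kind. Adding a smooth noisy reading of the other arms costs $\sqrt T$ times a constant given by its Fisher information. Logarithmic regret imposes the same restriction on the target in Gaussian bandits with correlated arms.

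## Introduction

Maximization of information has been proposed as an organizing principle for sensory coding [1], for learning in networks [2] and for the search of odor sources [3]. The principle does not say what the information should be about. That choice is left to the modeler, and different choices produce different behaviors.

Reddy, Celani and Vergassola [4] studied this issue in the multi-armed bandit, where the best achievable performance is known. Their strategy Info-p greedily acquires information on the largest probability of success among the arms. Their asymptotic calculations and simulations indicate that it attains the Lai–Robbins bound, whereas information on the identity of the best arm leads to linear regret. They asked in which situations Infomax is optimal, and suggested that useful targets might be quantities whose relevance is far from obvious.

Later work has proceeded one target at a time. Barbier-Chebbah et al. proved that an approximation of Info-p is asymptotically optimal for Gaussian rewards [5], and singled out the choice of the observable as a main difficulty of the approach [6]. In Bayesian optimization, entropy search takes as its target the maximizer [7], the maximum [8] or both [9]; see [10] for the state of its theory. General learning targets appear in information-directed sampling and its descendants [11,12], but there the reward enters the decision rule explicitly. We know of no earlier result that characterizes the targets for which information alone can balance exploration and exploitation.

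Here we show that there is very little freedom. Every successful target is a function, possibly noisy, of the identity and the mean of the best arm. Any further dependence on the inferior arms, however weak or irregular, raises the Bayesian regret to at least $\sqrt T$. We first recall the model and then present the results. The main proof is in the text and the others are in the appendices.

## Infomax for bandits in a nutshell

There are $K\ge2$ Bernoulli arms with probabilities of success $p=(p_1,\dots,p_K)\in(0,1)^K$. As in [4], the prior is uniform. We write $p_{\max}=\max_ip_i$, $b_{\max}$ for the arm that attains it, and $\Delta_i=p_{\max}-p_i$. The open set where arm $i$ is the unique best arm is $\Omega_i$. Each arm has its own sequence of outcomes, drawn in advance and revealed one play at a time.

If $N_i(T)$ counts the plays of arm $i$ among the first $T$, the regret and the Bayesian regret are
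$$R(T;p)=\sum_i\Delta_i\,\mathbb E_pN_i(T),\qquad R(T)=\int R(T;p)\,dp .$$
Expectations without a subscript include the average over the prior. A strategy is asymptotically optimal if it attains the Lai–Robbins bound [13], that is, if for every $p$
$$R(T;p)/\ln T\to\sum_{i:\Delta_i>0}\Delta_i/D(p_i,p_{\max}),$$
where $D$ is the Bernoulli Kullback–Leibler divergence. The corresponding benchmark for $R(T)$ is of order $\ln^2T$ [14].

Given a history with $N_i$ plays and $w_i$ wins on arm $i$, the $p_i$ are independent Beta variables. With $v(x)=x(1-x)$, their means and variances are
$$\hat p_i=\frac{w_i+1}{N_i+2},\qquad \sigma_i^2=\frac{v(\hat p_i)}{N_i+3}.$$
These posteriors are log-concave. A log-concave density of variance $\sigma^2$ is bounded by $1/\sigma$, and it gives probability at most $e^{1-u}$ to deviations from its mean larger than $u\sigma$ [15]. In particular, its fourth central moment is at most $C\sigma^4$. Throughout, $c$ and $C$ denote positive constants that do not depend on time.

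A *target* is any random variable $Z$, with values in a standard Borel space, that is independent of the outcomes given $p$. It may be a measurable function of $p$ or the output of a noisy channel. The *gain* $I_i$ is the mutual information, under the current posterior, between $Z$ and the next outcome $Y_i$ of arm $i$. This is the expected reduction of the entropy of $Z$ whenever that entropy is finite. An *Infomax strategy* plays an arm of largest gain, with ties broken by any rule. Info-p is the case $Z=p_{\max}$.

Under the posterior, $I_i=\mathbb E\,D(\mathbb E[p_i|Z],\hat p_i)$. The inequalities $2(x-y)^2\le D(x,y)\le(x-y)^2/v(y)$ therefore give, for every target,
$$2\operatorname{Var}\mathbb E[p_i|Z]\ \le\ I_i\ \le\ \frac1{N_i+3}.\tag{1}$$
The lower bound is the one used in [11].

## Results

We call a target **focused** if it is conditionally independent of $p$ given $(b_{\max},p_{\max})$. Equivalently, for every measurable set $B$, the function
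$$g(p)=\Pr(Z\in B\mid p)$$
is almost everywhere a function of $p_i$ alone on each $\Omega_i$. The sections of $\Omega_i$ at fixed $p_i$ are cubes. Hence $Z$ is focused exactly when, for all $B$,
$$\partial_jg=0\ \text{ on }\Omega_i\ \text{ for all }j\ne i,\ \text{in the sense of distributions.}\tag{2}$$

### A square-root barrier

**Theorem 1.** *If $Z$ is not focused, there is $c>0$ such that every Infomax strategy for $Z$ has $R(T)\ge c\sqrt T$ for all large $T$.*

The origin of the exponent is simple. If $Z$ depends smoothly on an inferior arm $j$, the gain of that arm is at least of order $N_j^{-2}$. The gain of the best arm is at most of order $1/T$, and the balance requires $N_j\gtrsim\sqrt T$. For a general target this reasoning fails. The function $g$ is only measurable, gains can be small through cancellations, and the strategy leaves an arm precisely when its gain happens to be small. We circumvent these problems with an exact identity.

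*A stopped history.* Fix $n$ and run the strategy until it first selects an arm that has already been played $n$ times. Call this arm the *leader* $\ell$. Let $h$ be the history up to and including this selection, without its outcome. Counts and posterior means below refer to $h$. Thus $N_i\le N_\ell=n$, and
$$n\,\mathbb E\Delta_\ell\ \le\ r_n:=\mathbb E\sum_i\Delta_iN_i\ \le\ R(Kn).\tag{3}$$

Fix $B$ and, by symmetry, consider the dependence of $g$ on $p_2$. Define
$$\mathcal L(\psi)=-\int g\,\partial_2\big(v(p_2)\psi\big)\,dp,\qquad U=(N_2+2)(p_2-\hat p_2).$$
On test functions, $\mathcal L$ is the distribution $v(p_2)\partial_2g$. The probability $P_p(h)$ is a constant times $\prod_ip_i^{w_i}(1-p_i)^{N_i-w_i}$, so
$$\partial_2\big(v(p_2)P_p(h)\big)=-U\,P_p(h).\tag{4}$$
This is the usual integration by parts for the Beta law. It gives
$$\mathcal L\big(P_\cdot(h)\big)=\Pr(h)\,F(h),\qquad F(h):=\mathbb E[gU|h]=(N_2+2)\operatorname{Cov}(\mathbf 1_{Z\in B},p_2\mid h).\tag{5}$$
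The leader was selected, so $I_2\le I_\ell\le1/n$. By (1) and Cauchy–Schwarz,
$$|F(h)|\le\frac{N_2+2}{\sqrt n}.\tag{6}$$
This is the only property of the strategy that we use.

**Proof of Theorem 1.** Put $m=\max_{i\ne2}p_i$ and consider
$$\psi(p)=\alpha(p_2)\,\beta(m)\,\chi(p),\qquad \chi(p)=\prod_{i\ne2}p_i^{k_i}.$$
Here the $k_i$ are nonnegative integers, and $\alpha,\beta$ are smooth with compact supports in $(0,x-\delta)$ and $(x,1-\delta)$, respectively, for some $x$ and $\delta>0$.

Suppose that $\mathcal L(\psi)=0$ for all such $\psi$. Then $\beta(m)\int g\,(v\alpha)'dp_2$ is a bounded function of the other coordinates that is orthogonal to all monomials, so it vanishes almost everywhere. Let $\alpha,\beta$ run through countable dense families. On almost every line parallel to the $p_2$ axis, we find that $g$ is almost everywhere constant for $p_2<m$. This gives (2) for $j=2$. Since $Z$ is not focused, we may therefore relabel the arms and fix $B,\psi$ with $\mathcal L(\psi)\ne0$.

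The monomial $\chi(p)$ is the probability that the first $k_i$ outcomes of every arm $i\neq2$ are wins. Let $\chi_h(p)\in[0,1]$ be the probability of this event given $h$ and $p$. It does not depend on $p_2$, it is constant if $N_i\ge k_i$ for all $i\ne 2$, and $\chi=\sum_h\chi_hP_p(h)$. By (4),
$$\mathcal L(\psi)=\mathbb E\big[\chi_h\,\beta(m)\,g\,A\big],\qquad A=\alpha(p_2)U-v(p_2)\alpha'(p_2).\tag{7}$$
Given $h$, the variable $A$ is independent of $(p_i)_{i\ne2}$. It has mean zero by (4), and $\mathbb E[|A|\mid h]\le C\sqrt n$.

Fix $k\ge\max_i k_i$ and let $n>k$. We bound $\Gamma(h)=|\mathbb E[\chi_h\beta(m)gA\mid h]|$ for three kinds of histories.

**(I) The leader is arm 2.** If $\hat p_2\le x-\delta/2$, Jensen's inequality gives $\mathbb E[\Delta_2|h]\ge\frac\delta2\Pr(m\ge x|h)$. Hence
$$\Gamma(h)\le C\sqrt n\,\Pr(m\ge x|h)\le C\sqrt n\,\mathbb E[\Delta_\ell|h].$$
Otherwise $|p_2-\hat p_2|\ge\delta/2$ wherever $A\ne0$. Then $|A|\le Cn(p_2-\hat p_2)^4$, and so $\Gamma(h)\le C/n$.

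**(II) The leader is not arm 2, and some arm $i$ has $N_i<k$.** That arm satisfies $\Pr(p_i\ge1-\delta/2\mid h)\ge(\delta/2)^k$. By independence,
$$\mathbb E[\Delta_\ell|h]\ge(\delta/2)^{k+1}\Pr(p_\ell\le1-\delta\mid h).$$
Since $\beta(m)\ne0$ requires $p_\ell\le1-\delta$, we get $\Gamma(h)\le C_k\sqrt n\,\mathbb E[\Delta_\ell|h]$.

**(III) The leader is not arm 2, and all $N_i\ge k$.** Now $\chi_h$ is constant. Since $0\le m-p_\ell\le\Delta_\ell$ and $m-p_\ell$ is independent of $A$, replacing $\beta(m)$ by $\beta(p_\ell)$ costs at most $C\sqrt n\,\mathbb E[\Delta_\ell|h]$. Next, write
$$\beta(p_\ell)A=\alpha(\hat p_2)\beta(\hat p_\ell)\,U+\rho,\qquad|\rho|\le C+C|U|\big(|p_2-\hat p_2|+|p_\ell-\hat p_\ell|\big).$$
The remainder $\rho$ has conditional mean zero, and $\mathbb E[\rho^2|h]\le C$ because $N_\ell\ge N_2$. Thus $|\mathbb E[g\rho|h]|\le C\operatorname{Var}(g|h)^{1/2}$.

The coefficient of $U$ vanishes unless $\hat p_\ell-\hat p_2\ge\delta$, in which case $\mathbb E[\Delta_2|h]\ge\delta$. Using (6), we obtain
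$$\Gamma(h)\le C\sqrt n\,\mathbb E[\Delta_\ell|h]+C\,\frac{N_2+2}{\sqrt n}\,\mathbb E[\Delta_2|h]+C\operatorname{Var}(g|h)^{1/2}.$$
Let $g_k$ be the conditional expectation of $g$ given the first $k$ outcomes of every arm. On histories of kind (III), $g_k$ is a function of $h$. The last term therefore contributes at most $C\varepsilon_k$ on average, where $\varepsilon_k^2=\mathbb E(g-g_k)^2$. The full sequences of outcomes determine $p$, so $\varepsilon_k\to0$ by martingale convergence.

Adding the three contributions and using (3), we find
$$|\mathcal L(\psi)|\le C\varepsilon_k+C_k\,\frac{r_n+1}{\sqrt n},$$
with $C$ independent of $k$. Choose $k$ so that $C\varepsilon_k\le|\mathcal L(\psi)|/2$. Then $R(Kn)\ge r_n\ge c\sqrt n-1$ for all $n>k$. Since $R$ is nondecreasing, the theorem follows. ∎

### Asymptotic optimality requires a focused target

The Lai–Robbins criterion concerns each $p$ separately and demands no uniformity, so a lower bound on the average $R(T)$ does not exclude it. The next result, proved in Appendix A, closes this gap.

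**Theorem 2.** *Suppose that an Infomax strategy for $Z$ has $R(T;p)=O\big((\ln T)^{C_p}\big)$ at every $p$ with a unique best arm. Then $Z$ is focused. In particular, every asymptotically optimal Infomax strategy has a focused target.*

The conclusion is especially simple for the observables that a modeler would usually try.

**Corollary.** *Let $Z=f(p)$ with $f:(0,1)^K\to\mathbb R^r$ continuous. If an Infomax strategy for $Z$ is asymptotically optimal, or has $R(T)=o(\sqrt T)$, then $f$ is a function of $p_{\max}$.*

**Proof.** The target is focused, so $f=f_i(p_i)$ almost everywhere on $\Omega_i$. By continuity, $f$ is constant on each section of $\Omega_i$ at fixed $p_i=x$. The point $(x,\dots,x)$ lies in the closure of all $K$ of these sections, so the constants agree. ∎

If that function of $p_{\max}$ is one-to-one, the strategy is Info-p itself. The average of the arms, the gap between the two best arms, and the soft maximum at any positive temperature are all excluded.

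### The cost of superfluous information

Theorem 1 identifies the right class of targets and the right exponent. Both statements below are proved in Appendix B.

**Theorem 3.** *(a) If $Z$ is focused and $p_{\max}$ is a function of $Z$, every Infomax strategy for $Z$ has $R(T)=O(\ln^3T)$.*

*(b) Let $Z=(p_{\max},W)$, where $W$ takes finitely many values $z$, with probabilities $\omega_z(p)$ that are positive and continuously differentiable on $[0,1]^K$. Let $J_i=\sum_z(\partial_i\omega_z)^2/\omega_z$ be the Fisher information of $W$ about $p_i$. Then every Infomax strategy for $Z$ satisfies*
$$\lim_{T\to\infty}\frac{R(T)}{\sqrt T}=\sum_i\int\Delta_i\,\sqrt{p_i(1-p_i)\,J_i(p)}\;dp .\tag{8}$$

Among the targets that determine $p_{\max}$, the classification is therefore complete. The regret is polylogarithmic if the target is focused, and at least of order $\sqrt T$ if it is not. No intermediate growth occurs. Among all targets, $(b_{\max},p_{\max})$ is the most informative one with $R(T)=o(\sqrt T)$: every other such target is obtained by passing it through a channel.

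Formula (8) is the price of information about the inferior arms. Because it involves the square root of the Fisher information, a dependence of small amplitude $\epsilon$ costs $\epsilon\sqrt T$, although the information it carries is only of order $\epsilon^2$.

### Correlated arms

The restriction on targets does not rely on binary rewards or on independence between arms. Let the arms be finitely many distinct nonzero vectors that span $\mathbb R^d$. Arm $a$ pays $\langle a,\theta\rangle$ plus standard Gaussian noise, and $\theta$ has a nondegenerate Gaussian prior. This covers linear bandits and Bayesian optimization on a finite set. Targets and gains are defined as before.

**Theorem 4.** *Suppose that an Infomax strategy for $Z$ has regret $O(\ln T)$ at every $\theta$ with a unique best arm. Then $Z$ is conditionally independent of $\theta$ given the best arm and its mean reward.*

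The proof is in Appendix C. Thus, as far as logarithmic regret is concerned, the target of joint entropy search [9] already contains every possible candidate.

## Conclusion

We determined how much an Infomax strategy may try to learn about a bandit while keeping its regret small. It may learn which arm is best and how good that arm is, and nothing more. The success of Info-p observed in [4] is thus essentially unique: among continuous observables, only functions of the highest mean can be optimal. Since Theorems 1 and 2 rest on (6) alone, they also hold for strategies that merely secure a fixed fraction of the largest gain.

Two questions remain open. First, focus alone does not guarantee a small regret, as the analysis of $Z=b_{\max}$ in [4] illustrates, and we have not classified the focused targets that reveal only part of $p_{\max}$. Second, for a target that is not focused, Theorem 2 gives a fixed $p$ at which the regret is not polylogarithmic. We do not know whether some fixed $p$ must have regret of order $\sqrt T$.

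## Appendix A: Proof of Theorem 2

We obtain uniformity by applying Baire's theorem to the support of a distribution, a device from the uniqueness theory of trigonometric series [16]. By symmetry, it suffices to prove that $\mathcal L=0$ on $\Omega_1$. Let $\mathcal S$ be the support of $\mathcal L$ in $\Omega_1$, and suppose that it is not empty. We use the stopped history $h$ of the main text and set $k=\lceil\sqrt{\ln n}\,\rceil$.

**Every arm is explored.** Fix $p\in\Omega_1$ and $i\ne1$. Obtain $p'$ by raising $p_i$ to a value in $(p_1,1)$. On histories with $N_i<k$ we have $P_p(h)\le C^kP_{p'}(h)$, and the leader is not $i$. Under $p'$, such a leader is an inferior arm played $n$ times by time $Kn$. By the hypothesis on the regret, this has probability at most $n^{-1+o(1)}$. Hence $P_p(N_i<k)=O(n^{-1/2})$. This is the change of measure of [13].

**Uniformity on a portion of $\mathcal S$.** For an integer $L$, let $E_L$ be the set of $p\in\Omega_1$ such that, for all $n\ge3$,
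$$\mathbb E_p\sum_{i\ne1}N_i\le L(\ln n)^L,\qquad P_p\Big(\min_{i\ne1}N_i<k\Big)\le Ln^{-1/2}.$$
These sets cover $\Omega_1$. They are closed in $\Omega_1$ because the left-hand sides are polynomials in $p$. By Baire's theorem, there are an $L$ and an open box $Q$, with closure in $\Omega_1$, such that
$$\emptyset\ne\mathcal S\cap Q\subset E_L .$$
We reach a contradiction by showing that $\mathcal L(\psi)=0$ for every $\psi\in C_c^\infty(Q)$.

Put $\nu=\lceil(\ln n)^{11L}\rceil$. Let $G$ be the event that $\ell=1$ and $k\le N_i\le\nu$ for all $i\ne1$. For large $n$, Markov's inequality gives
$$P_p(G^c)\le\nu^{-0.9}\quad\text{for all }p\in E_L.\tag{A1}$$

Let $X$ be the value of $\psi$ at the vector of sample means of the first $k$ outcomes of each arm. Then $\mathbb E_pX$ is the Bernstein polynomial of $\psi$. It converges to $\psi$ uniformly together with its first derivatives, so $\mathcal L(\mathbb E_\cdot X)\to\mathcal L(\psi)$. On $G$, the variable $X$ is a function of $h$. By (5) and (6),
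$$\big|\mathcal L\big(\mathbb E_\cdot[X\mathbf 1_G]\big)\big|=\big|\mathbb E[X\mathbf 1_GF]\big|\le C\nu/\sqrt n\to0 .$$
It remains to show that $\mathcal L(e)\to0$, where $e(p)=\mathbb E_p[X\mathbf 1_{G^c}]$.

**The remainder.** The variable $X\mathbf 1_{G^c}$ involves only the first $\nu$ outcomes of arm 2. Let $w$ be the number of wins among them. Differentiating their likelihood gives
$$\sqrt\nu\,|e|+|\partial_2(ve)|\le\mathbb E_p\Big[|X|\,\mathbf 1_{G^c}\big(2\sqrt\nu+|w-\nu p_2|\big)\Big],\tag{A2}$$
where $v=v(p_2)$.

Consider the closed set $\mathcal S^+=(\mathcal S\cap Q)\cup([0,1]^K\setminus Q)$. Let $d(p)$ be the distance from $p$ to $\mathcal S^+$ along the line through $p$ parallel to the $p_2$ axis. We claim that (A2) tends to zero uniformly on $\{d\le\nu^{-1/2}\}$. There are two cases.

If $p$ is within $\nu^{-1/2}$ of the complement of $Q$, it stays a fixed distance away from the support of $\psi$. Hoeffding's inequality bounds (A2) by $C\nu e^{-ck}$, which tends to zero.

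Otherwise, some $p'\in\mathcal S\cap Q$ on the same line has $|p_2-p_2'|\le\nu^{-1/2}$. Both coordinates stay away from $0$ and $1$. Under $P_{p'}$, the likelihood ratio of the $\nu$ outcomes and the variable $(w-\nu p_2)/\sqrt\nu$ then have bounded eighth moments. Hölder's inequality and (A1) bound (A2) by $C\sqrt\nu\,(\nu^{-0.9})^{3/4}$, which also tends to zero.

Finally, set $\zeta=\max(0,1-\sqrt\nu\,d)$. We have $\partial_2g=0$ on the open set $Q\setminus\mathcal S$. So, on almost every line, $g$ is almost everywhere constant on each interval complementary to $\mathcal S^+$. The function $(1-\zeta)ve$ is Lipschitz along the line and vanishes on $\mathcal S^+$. Its derivative therefore integrates to zero against $g$, and
$$\Big|\int g\,\partial_2(ve)\,dp_2\Big|=\Big|\int g\,\partial_2(\zeta ve)\,dp_2\Big|\le\sup_{d\le\nu^{-1/2}}\big(\sqrt\nu\,|e|+|\partial_2(ve)|\big).$$
Integrating over the lines gives $\mathcal L(e)\to0$. ∎

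## Appendix B: Proof of Theorem 3

Throughout, $p_{\max}$ is a function of $Z$. Probabilities and expectations refer to the current posterior unless stated otherwise.

### Small gains confine the highest mean

Let $\eta=\max_jI_j$, let $y_0$ be the median of $p_{\max}$, and let $\pi(y)=\Pr(p_{\max}>y)$. For $y_0\le y<1$, let $j=j(y)$ maximize $\pi_j=\Pr(p_j>y)$. We claim that
$$\pi(y)\,\big(\mathbb E|p_j-y|\big)^2\le2K^2\eta.\tag{B1}$$
Indeed, $\pi(y)/K\le\pi_j\le1/2$, so
$$\mathbb E[p_j\mid p_j>y]-\hat p_j=\frac{\mathbb E(p_j-y)_+}{\pi_j}+\mathbb E(y-p_j)\ge\mathbb E|p_j-y| .$$
By independence of the arms,
$$\operatorname{Cov}(\mathbf 1_{p_{\max}>y},p_j)=\mathbb E\big[(p_j-\hat p_j)\mathbf 1_{p_j>y}\big]\prod_{i\ne j}(1-\pi_i)\ge\frac{\pi(y)}{2K}\,\mathbb E|p_j-y| .$$
By (1) and Cauchy–Schwarz, the square of this covariance is at most $\pi(y)\eta/2$. This proves (B1).

For $j_0=j(y_0)$ we get $\mathbb E|p_{j_0}-y_0|\le2K\sqrt\eta$. The bound on log-concave densities gives $\mathbb E|p_{j_0}-y_0|\ge\sigma_{j_0}/4$. Hence, at all times before $T$,
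$$\sigma_{j_0}+|\hat p_{j_0}-y_0|\le C\sqrt\eta,\qquad \eta\ge c\,v(\hat p_{j_0})/T\ge c'/T^2.\tag{B2}$$

### Competitive plays

Suppose that arm $i$ is selected before time $T$ with $N_i=n$, so that $\eta\le1/(n+3)$. Put $s=C_0\ln T/\sqrt{n+3}$. For $C_0$ large enough, (B2) and log-concavity give
$$\Pr(|p_i-\hat p_i|>s)\le T^{-5},\qquad\Pr(p_{\max}<y_0-s)\le T^{-5}.\tag{B3}$$
Call the play *competitive* if $y_0\le\hat p_i+2s$.

Consider a competitive play and a level $y\in[\hat p_i+4s,1)$. If $j(y)=i$, then $\pi(y)\le KT^{-5}$. If $j=j(y)\ne i$, the median of $p_j$ is at most $y_0$, so $\mathbb E|p_j-y|\ge(y-\hat p_i)/4$. The triangle inequality then yields
$$(y-\hat p_i)+\mathbb E|p_j-p_i|\le C\,\mathbb E|p_j-y| .$$
Integrating (B1) over $y$ and applying Jensen's inequality, we get
$$\mathbb E(p_{\max}-\hat p_i-4s)_+\le\frac C{n+3}\sum_{j\ne i}\mathbb E\frac1{s+|p_j-p_i|}+KT^{-5}.$$
We also have, for every $p$,
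$$\Delta_i\le\Delta_i\mathbf 1_{\Delta_i\le10s}+2(p_{\max}-\hat p_i-4s)_++\mathbf 1_{p_i<\hat p_i-s}.$$
The expected regret of the play is therefore at most the posterior mean of
$$\phi_n(p)=\Delta_i\mathbf 1_{\Delta_i\le10s}+\frac C{n+3}\sum_{j\ne i}\frac1{s+|p_j-p_i|}+CT^{-5}.$$
This function is nonnegative and does not depend on the history. Its prior mean is at most $C\ln^2T/(n+3)$, because each $p_j-p_i$ has a prior density bounded by one. Each pair $(i,n)$ occurs at most once. Summing over these pairs shows that *competitive plays contribute $O(\ln^3T)$ to $R(T)$*.

### The remaining plays

Let $q_i=\Pr(b_{\max}=i)$. If the play is not competitive, (B3) gives $q_i\le2T^{-5}$.

Write $p_{-i}=(p_j)_{j\ne i}$. The pair $(b_{\max},p_{\max})$ is a function of $p_{-i}$ and of $p_i\mathbf 1_{b_{\max}=i}$, and $Y_i$ is independent of $p_{-i}$. At any history, data processing and the chain rule thus give
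$$I_i\le I(W;Y_i\mid p_{-i})+H(q_i)+q_i\ln2,\tag{B4}$$
where $H$ is the binary entropy. The first term is absent in case (a). In that case, a play that is not competitive would have $\eta=O(T^{-4})$, contradicting (B2) for large $T$. **This proves (a).**

In case (b), integration by parts as in (4) gives
$$c_z:=\operatorname{Cov}(\mathbf 1_{W=z},Y_i)=\frac{\mathbb E[v(p_i)\,\partial_i\omega_z]}{N_i+2},\qquad|c_z|\le\frac{C\,v(\hat p_i)}{N_i+2}.$$
The ratio of the joint law of $(W,Y_i)$ to the product of its marginals is thus $1+O(1/(N_i+2))$. Expanding the logarithm,
$$I(W;Y_i)=\Big(1+O\Big(\frac1{N_i+2}\Big)\Big)\sum_z\frac{c_z^2}{2\,v(\hat p_i)\,\mathbb E\omega_z}\le\frac C{(N_i+2)^2}.\tag{B5}$$
The same formulas hold conditionally on $p_{-i}$.

By (B2), (B4) and (B5), a play with $N_i=n$ that is not competitive requires $v(\hat p_{j_0})\le\epsilon:=CT/(n+2)^2$. By Jensen's and Markov's inequalities, the event $\min_jv(p_j)\le2\epsilon$ then has posterior probability at least $1/2$. Its prior probability is at most $C\epsilon$, so such a play occurs with probability at most $CT/(n+2)^2$. Summing over $n\ge M\sqrt T$ gives, for any $M\ge1$,
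$$R(T)=\sum_i\int\Delta_i\,\mathbb E_p\min\big(N_i(T),M\sqrt T\big)\,dp+O(\sqrt T/M)+O(\ln^3T).\tag{B6}$$

### The decision boundary

Fix a true parameter, say $p^\circ\in\Omega_1$, and put $\gamma_i^2=v(p_i^\circ)J_i(p^\circ)$. The following statements hold almost surely under $P_{p^\circ}$.

The count of the selected arm tends to infinity, so $\eta\to0$. This forces every arm to be played infinitely often. Otherwise, take $y$ close enough to $1$. Eventually $y\ge y_0$ and $j(y)$ is an arm whose posterior no longer changes. The left-hand side of (B1) then stays bounded away from zero, a contradiction.

The posterior therefore concentrates at $p^\circ$. For $i\ne1$, log-concavity gives $q_i\le C\exp\big(-c\sqrt{\min(N_1,N_i)}\big)$. From $I_i\ge I(W;Y_i)$, (B4) and (B5), we obtain
$$\frac{\gamma_i^2+o(1)}{2N_i^2}\le I_i\le\frac{\gamma_i^2+o(1)}{2N_i^2}+o\Big(\frac1{N_1}\Big).$$

For the best arm, the Taylor expansion of $D$ gives
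$$I_1=\frac{\operatorname{Var}\mathbb E[p_1|Z]}{2v(\hat p_1)}+O(N_1^{-3/2}).$$
Estimate $p_1$ by $p_{\max}$, truncated to the interval $\hat p_1\pm u\sigma_1$. Since $q_1\to1$, the mean square error is at most $(C/u^2+o(1))\sigma_1^2$ for each fixed $u$. Hence $\operatorname{Var}\mathbb E[p_1|Z]\sim\sigma_1^2$ and $I_1\sim1/(2N_1)$.

It follows that $N_i^2\le(\gamma_i^2+o(1))N_1$ whenever arm $i\neq 1$ is selected, and $N_i^2\ge(\gamma_i^2-o(1))N_1$ whenever arm 1 is selected. Apply these inequalities at the last play of each arm before $T$. The first gives $N_1(T)\sim T$, and together they give $N_i(T)/\sqrt T\to\gamma_i$. Bounded convergence in (B6), followed by $M\to\infty$, proves (8). ∎

## Appendix C: Proof of Theorem 4

After a linear change of variables, the prior covariance is the identity $\mathrm{Id}$. The posterior has precision $V=\mathrm{Id}+\sum_bN_bbb^\top$ and mean $\mu$. We write $|y|_V^2=y^\top Vy$.

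Fix an arm $a$, a unit vector $u\perp a$, and $g(\theta)=\Pr(Z\in B|\theta)$. Let $\Omega$ be the open set where $a$ is the unique best arm and $\langle a,\theta\rangle\ne0$. Its sections at fixed $\langle a,\theta\rangle$ are convex, so it suffices to prove that $\partial_ug=0$ on $\Omega$. Suppose that this fails.

Define
$$F_V(\mu)=\partial_u\int g\,d\mathcal N(\mu,V^{-1})=\operatorname{Cov}\big(g,\langle Vu,\theta\rangle\big),$$
where the derivative acts on $\mu$. The Gaussian integral extends to an entire function of $\mu\in\mathbb C^d$, and
$$|F_V(\mu)|\le2|u|_V\exp|\operatorname{Im}\mu|_V^2.\tag{C1}$$
Below, $S$ counts the plays of arms other than $a$.

**The greedy inequality.** The Gaussian law maximizes entropy at a given variance, so $I_b\ge\operatorname{Var}\mathbb E[\langle b,\theta\rangle|Z]/(2+2|b|^2)$. Data processing gives $I_a\le a^\top V^{-1}a/2\le1/(2N_a)$. Thus, when $a$ is selected, $|\operatorname{Cov}(g,\langle b,\theta\rangle)|\le C/\sqrt{N_a}$ for every arm $b$. Now $Vu=u+\sum_{b\ne a}N_b\langle b,u\rangle b$, and $u$ is a fixed linear combination of arms. Hence, when $a$ is selected,
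$$|F_V(\mu)|\le C(1+S)/\sqrt{N_a}.\tag{C2}$$

**Choice of the instance.** Put $n_j=\lceil\exp5^j\rceil$ and $\Lambda_j=\frac12n_jaa^\top+4^j\mathrm{Id}$, so that $\Lambda_{j+1}\succeq4\Lambda_j$. Suppose that $V\succeq\Lambda_j$ and $|u|_V^2\le C5^j$. Then $F_{\Lambda_j}$ is the convolution of $F_V$ with a centered Gaussian of covariance at most $\Lambda_j^{-1}$. By (C1), for each real $y$ there is a real $y'$ with
$$|y'-y|_{\Lambda_j}\le j,\qquad|F_V(y')|\ge|F_{\Lambda_j}(y)|-C5^{j/2}e^{-j^2/4}.\tag{C3}$$

The functions $F_{\Lambda_j}$ converge to $\partial_ug$ as distributions. So there are $c_0>0$ and a compact subset of $\Omega$ on which $\max|F_{\Lambda_j}|\ge3c_0$ for all large $j$. Start from such a maximum at a large index, and iterate (C3) with $V=\Lambda_{j+1}$. Both the losses and the displacements are summable. We obtain points $y_j$ converging to some $\theta^\circ\in\Omega$, with
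$$|F_{\Lambda_j}(y_j)|\ge2c_0,\qquad|y_j-\theta^\circ|_{\Lambda_j}\le Cj.\tag{C4}$$
From now on the true parameter is $\theta^\circ$. By the hypothesis on the regret, we can fix $L$ so that $S(2n)\le L\ln n$ with probability at least $1/2$, for all large $n$.

**All directions are explored.** We claim that
$$P_{\theta^\circ}\big(S(n)\le L\ln n,\ \lambda_{\min}(V(n))\le(\ln n)^{0.9}\big)\to0.\tag{C5}$$
The argument adapts the change of measure in [13,17]. Let $\mathcal H$ be the set of arms played more than $(\ln n)^{0.95}$ times. On the event in (C5), for large $n$, $\mathcal H$ contains $a$ and does not span $\mathbb R^d$. We treat each of the finitely many possible sets $\mathcal H$ separately.

There is $\xi\perp\mathcal H$ such that some arm beats $a$ at $\theta^\circ+\xi$. The hyperplane $\theta^\circ+a^\perp$ avoids the origin, so parameters with a unique best arm are dense in it. Choose such a parameter $\theta'$, so close to $\theta^\circ+\xi$ that $a$ is still inferior and $L\langle b,\theta'-\theta^\circ\rangle^2\le1/2$ for all $b\in\mathcal H$.

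On the event considered, $\sum_bN_b\langle b,\theta'-\theta^\circ\rangle^2\le\ln n$ for large $n$. The log-likelihood ratio of $\theta^\circ$ to $\theta'$ is half of this sum plus a martingale whose predictable quadratic variation is the same sum. It is therefore at most $\frac23\ln n$, outside an event of $P_{\theta^\circ}$-probability $o(1)$. Under $\theta'$, the event requires at least $n/2$ plays of the inferior arm $a$, so it has probability $O(\ln n/n)$. This proves (C5).

**$F_V$ is rarely small.** Call a vector of counts *admissible* if $N_a=n_j$, $S\le L\ln n_j$ and $V\succeq\Lambda_j$. There are $e^{O(j)}$ such vectors. Each satisfies $V\preceq C(5/4)^j\Lambda_j$ and $|u|_V^2\le C5^j$. Fix one. By (C3) and (C4), there is a $y$ with
$$|F_V(y)|\ge c_0,\qquad|y-\theta^\circ|_V\le Cj(5/4)^{j/2}.$$

We use the following form of Cartan's estimate [18, Ch. I, Theorem 11]. Let $f$ be holomorphic on $|z|\le2e\varrho$, with $f(0)=1$ and $|f|\le M$, and let $0<\epsilon<1$. Then
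$$\ln|f(z)|\ge-\Big(2+\ln\frac{3e}{2\epsilon}\Big)\ln M$$
for $|z|\le\varrho$, outside a family of discs of total radius at most $4\epsilon\varrho$.

Apply this to $f(z)=F_V(y+zx)/F_V(y)$, for each real $x$ with $|x|_V=1$. Take $\varrho=2^{j/2}$ and $\epsilon=\exp(-2^j)$. By (C1), $\ln M\le C2^j$, so $\ln|f|\ge-C4^j$ outside the discs. Integrating in polar coordinates, we find that for large $j$ the set
$$\big\{\mu:\ |\mu-y|_V\le\varrho,\ |F_V(\mu)|\le\exp(-5^j/3)\big\}$$
has volume at most $C\varrho^d\epsilon$ in the coordinates $V^{1/2}\mu$. Moreover, the ball $|\mu-y|_V\le\varrho$ contains the ball $|\mu-\theta^\circ|_V\le j$.

For the fixed counts, compute $\mu$ from the first $N_b$ outcomes of each arm $b$. Then $V^{1/2}(\mu-\theta^\circ)$ is Gaussian, with bounded mean and covariance $\mathrm{Id}-V^{-1}$. Its density is bounded, and its norm exceeds $j$ with probability at most $Ce^{-j^2/5}$. A union bound gives
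$$P_{\theta^\circ}\big(|F_V(\mu)|\le\exp(-5^j/3)\text{ for some admissible counts}\big)\to0.\tag{C6}$$

**Contradiction.** With probability at least $1/2$, arm $a$ is selected with $N_a=n_j$ and $S\le L\ln n_j$ at some time between $n_j$ and $2n_j$. By (C5), outside an event of probability $o(1)$ we then have $V\succeq2\cdot4^j\,\mathrm{Id}$. Since also $V\succeq n_jaa^\top$, the counts are admissible. Inequality (C2) now gives $|F_V(\mu)|\le C5^j/\sqrt{n_j}\le\exp(-5^j/3)$ with probability at least $1/2-o(1)$. This contradicts (C6). ∎
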